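\documentclass[runningheads,envcountsame,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{tikz}

\begin{document}

\title{Sorting Networks: a Shorter End Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  This paper gives a short proof of a theorem of Codish, Cruz-Filipe and
  Schneider-Kamp: in a sorting network without redundant comparators,
  each comparator joins channels from the same block or from adjacent
  blocks, where the blocks are the connected components formed by the
  later layers.  The proof moves along a straight line from a sorted
  input to an input on which the comparator swaps, and stops at a tie.
  It treats all layers at once and has no case analysis.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In 2014, Codish, Cruz-Filipe and Schneider-Kamp~\cite{EndGame} found
strong restrictions on the way a sorting network can end.  The
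comparators after layer~$k$ split the channels into connected
components, called $k$-blocks.  Their main theorem says that, if no
comparator is redundant, then each comparator of layer~$k$ stays inside
one $k$-block or joins two adjacent ones.  The resulting constraints on
the last two layers were later an ingredient in the proof that the
optimal depth for $17$~channels is~$10$~\cite{BackAgain}.

In this work, we look for a simple reason why the theorem holds.  The
only earlier argument known to us is that of~\cite{EndGame}, which
reappears in the journal version~\cite{BackAgain}.  It relies on the
monotonicity of comparator networks and on a lemma saying that at most
one block receives both zeroes and ones.  An input on which an offending
comparator swaps then falls into one of five cases.  Two of these are
reduced to the other three, and a walk that changes one bit at a time
carries the swap over to a sorted input, which is impossible.
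In~\cite{EndGame} the proof is written out for the last two layers, and
the general case is stated to be analogous.  Other conditions on the
last layers, due to Parberry~\cite{Parberry} and to Marinov and
Gregg~\cite{MarinovGregg}, concern the completion of a given prefix.

We replace this argument by one observation about real inputs: a
comparator that is not redundant can be made to receive two equal values
that occur nowhere else (Lemma~\ref{lem:tie}).  A sorting network has to
output these two values side by side, and neither can leave its block.
So the two blocks coincide or touch (Theorem~\ref{thm:main}).
Monotonicity, the lemma on mixed blocks, the five cases and the walk are
no longer needed.  We use only the zero-one principle, whose proof we
recall, and the intermediate value theorem.

Several ideas behind the proof have precedents.  Playing an input that
causes a swap against a sorted input is the plan of~\cite{EndGame}.
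Running a sorting algorithm on values that depend linearly on a
parameter, and locating the ties, is familiar from the parametric search
of Megiddo~\cite{Megiddo} and Cole~\cite{Cole}.  A discrete intermediate
value argument, which exchanges values of consecutive ranks, is applied
to median networks by Oliveira~\cite[Proposition~8]{Oliveira}.  Finally,
it is classical that a sorting network must compare any two values of
consecutive ranks (see e.g.~\cite{PlaxtonSuel}), and our lemma can be
read as a kind of converse.  The contribution of this paper is the proof
by a tie, which we have not seen elsewhere.  The theorem and its
corollaries belong to~\cite{EndGame,BackAgain}.

\section{Preliminaries on Sorting Networks}
\label{sec:prelim}
We use the model of~\cite{EndGame}.  A \emph{comparator} on the channels
$1,\ldots,n$ is a pair $(i,j)$ with $i<j$.  It puts the minimum of the
values on these two channels on channel~$i$, and their maximum on
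channel~$j$.  A \emph{layer} is a set of comparators no two of which
share a channel, and a \emph{comparator network} $C=L_1;\ldots;L_d$ of
depth~$d$ applies $d$ layers in turn.  For $\bar x\in\mathbb R^n$ and
$0\leq k\leq d$, we write $C_k(\bar x)$ for the sequence of values after
the first $k$ layers, and $C(\bar x)=C_d(\bar x)$ for the output.

Three facts are immediate from this description.  The sequence
$C_k(\bar x)$ is a rearrangement of~$\bar x$.  It equals $\bar x$ when
$\bar x$ is sorted, that is, non-decreasing.  And it depends
continuously on~$\bar x$, because $\min$ and $\max$ are continuous.

We call $C$ a \emph{sorting network} if $C(\bar x)$ is sorted for every
$\bar x\in\{0,1\}^n$.  By the zero-one
principle~\cite[Section~5.3.4]{Knuth}, it then sorts every real input.
Indeed, suppose that some output has a value $a$ before a smaller value.
Replacing all values $\geq a$ by $1$ and all others by $0$ commutes with
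$\min$ and $\max$, and so gives a binary input that is not sorted by~$C$.

A comparator $(i,j)$ in layer~$k$ is \emph{redundant} if
$C_{k-1}(\bar x)_i\leq C_{k-1}(\bar x)_j$ for every
$\bar x\in\{0,1\}^n$.  Thus a non-redundant comparator receives, for some
binary input, a $1$ on channel~$i$ and a $0$ on channel~$j$.

\section{The Blocks of a Sorting Network}
\label{sec:blocks}
This section contains the whole proof.  We first recall the notion of
block from~\cite{EndGame}.

\begin{definition}
  Let $C$ be a comparator network of depth~$d$, and let $0\leq k\leq d$.
  The \emph{$k$-blocks} of $C$ are the connected components of the graph
  whose vertices are the channels and whose edges are the comparators in
  layers $k+1,\ldots,d$.  Two distinct $k$-blocks are \emph{adjacent} if,
  for some~$r$, one contains channel $r$ and the other contains
  channel~$r+1$.
\end{definition}

In particular, the $d$-blocks are single channels.  For blocks that are
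intervals, being adjacent means that one begins right after the other
ends.  We do not assume that blocks are intervals: in the absence of
redundant comparators, this will be part of the conclusion.

\begin{lemma}
  \label{lem:tie}
  Let $(i,j)$ be a non-redundant comparator in layer~$k$ of a comparator
  network~$C$.  Then there is a real input, containing no value more
  than twice, on which this comparator receives two equal values.
\end{lemma}
\begin{proof}
  Take $\bar x\in\{0,1\}^n$ on which the comparator receives $1$ on
  channel~$i$ and $0$ on channel~$j$, and for $0\leq t\leq 1$ put
  \[
    \bar z(t)=(1-t)\,(1,2,\ldots,n)+t\,\bar x .
  \]
  The difference $C_{k-1}(\bar z(t))_j-C_{k-1}(\bar z(t))_i$ is
  continuous in~$t$.  It equals $j-i>0$ at $t=0$, where the input is
  sorted, and it equals $-1$ at $t=1$.  Hence it vanishes at some $t$
  with $0<t<1$.

  Among any three positions there are two, $p\neq q$, with $x_p=x_q$, and
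  for these $z_p(t)-z_q(t)=(1-t)(p-q)\neq0$.  So no value occurs three
  times in~$\bar z(t)$.\qed
\end{proof}

\begin{theorem}[\cite{EndGame,BackAgain}]
  \label{thm:main}
  Let $C$ be a sorting network of depth $d$ with no redundant comparator.
  \begin{enumerate}
  \item[(i)] If $(i,j)$ is a comparator in layer~$k$, then the $k$-blocks
    of $i$ and $j$ are equal or adjacent.
  \item[(ii)] For $0\leq k\leq d$, every $k$-block is an interval of
    channels.
  \end{enumerate}
\end{theorem}
\begin{proof}
  (i) Run $C$ on the input given by Lemma~\ref{lem:tie}.  After
  layer~$k$, channels $i$ and $j$ hold the only two copies of some value.
  The remaining layers keep each copy inside its $k$-block.  The output
  is sorted, so the two copies end on consecutive channels.  Hence their
  $k$-blocks are equal or adjacent.

  (ii) The $d$-blocks are intervals.  The $(k-1)$-blocks arise from the
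  $k$-blocks by merging along the comparators of layer~$k$.  By~(i), only
  adjacent blocks are merged, and the union of two adjacent intervals is
  an interval.  The claim follows by downward induction on~$k$.\qed
\end{proof}

The wording in~\cite{EndGame} mentions only adjacent blocks.  Equal
blocks are allowed explicitly in~\cite[Theorem~2]{BackAgain}, where
(ii) is also noted, and they cannot be excluded: the sorting network
$(1,2);(2,3);(1,2)$ has no redundant comparator and only one $1$-block.

\begin{example}
  In the network of Figure~\ref{fig:tie}, taken from~\cite{EndGame}, the
  comparator $(1,4)$ in layer~$2$ swaps on the input $\bar x=1010$.  Here
  $\bar z(t)=(1,\,2-2t,\,3-2t,\,4-4t)$, and the comparator receives $1$
  and $4-4t$, so the tie occurs at $t=3/4$.  The two copies of $1$ end on
  channels $2$ and~$3$, which is where the $2$-blocks $\{1,2\}$ and
  $\{3,4\}$ touch.
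\end{example}

\begin{figure}[t]
  \centering
  \begin{tikzpicture}[x=0.8cm,y=-0.65cm,
      every node/.style={font=\scriptsize,inner sep=2pt}]
    \foreach \row in {1,...,4} {\draw (0,\row)--(9,\row);}
    \foreach \col/\pa/\pb in
        {1.3/1/3,1.9/2/4,4.3/1/4,4.9/2/3,7.5/1/2,7.5/3/4} {
      \draw (\col,\pa)--(\col,\pb);
      \fill (\col,\pa) circle (2pt);
      \fill (\col,\pb) circle (2pt);
    }
    \foreach \col in {2.8,5.8} {\draw[dashed] (\col,0.4)--(\col,4.4);}
    \foreach \col in {0.5,3.5,6.5} {
      \foreach \row/\val in {1/1,2/0.5,3/1.5,4/1}
        {\node[above] at (\col,\row) {$\val$};}
    }
    \foreach \row/\val in {1/0.5,2/1,3/1,4/1.5}
      {\node[above] at (8.5,\row) {$\val$};}
  \end{tikzpicture}
  \caption{A tie at the comparator $(1,4)$ of a sorting network on
    $4$~channels.  Channel~$1$ is drawn at the top.}
  \label{fig:tie}
\end{figure}

\section{Implications for the Last Two Layers}
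\label{sec:implications}
The results of~\cite{EndGame} on the form of the last two layers, which
are proved there before the general theorem, can now be read off from it.

\begin{corollary}
  \label{cor:last}
  Let $(i,j)$ be a comparator in layer~$k$ of a sorting network with no
  redundant comparator.  If no later layer uses $i$ or~$j$, then $j=i+1$.
  In particular, this holds for every comparator of the last layer.
\end{corollary}
\begin{proof}
  The sets $\{i\}$ and $\{j\}$ are distinct $k$-blocks, so they are
  adjacent by Theorem~\ref{thm:main}.\qed
\end{proof}

\begin{corollary}
  \label{cor:penultimate}
  Let $L_1;\ldots;L_d$ be a sorting network with no redundant comparator,
  and let $(i,j)\in L_{d-1}$.  Then $j\leq i+3$.  If $j=i+2$, then $L_d$
  contains $(i,i+1)$ or $(i+1,i+2)$.  If $j=i+3$, then $L_d$ contains
  $(i,i+1)$ and $(i+2,i+3)$.
\end{corollary}
\begin{proof}
  A $(d-1)$-block is a single channel or the pair of channels of a
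  comparator in~$L_d$.  By Theorem~\ref{thm:main}, the blocks of $i$ and
  $j$ are intervals that together cover $\{i,\ldots,j\}$, so $j\leq i+3$.
  If $j=i+2$, then $i+1$ shares a block with $i$ or with~$j$.  If
  $j=i+3$, then the two blocks are $\{i,i+1\}$ and $\{i+2,i+3\}$.\qed
\end{proof}

These two corollaries are the necessary conditions that~\cite{EndGame}
adds to the SAT encoding of the optimal depth problem.

\section{Conclusion}
\label{sec:conclusion}
This paper proves the block theorem of Codish, Cruz-Filipe and
Schneider-Kamp, for every layer of a sorting network without redundant
comparators, by following two equal values to the output.  The zero-one
principle is normally used to pass from arbitrary inputs to binary ones.
Here the gain comes from going the other way: between a sorted input and
a binary input that causes a swap lies a real input that shows directly
where the blocks meet.

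\end{document}
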